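# Adaptive control of reaction–diffusion PDEs up to the exact tolerance for neural operator-approximated gains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neural operators let an adaptive backstepping controller refresh its gain without solving a kernel PDE online. For a reaction–diffusion equation whose unknown coefficient is bounded by $\bar\lambda$, the stability theorem of Bhan, Shi and Krstic needs an approximation error and an adaptation gain that are doubly exponentially small in $\bar\lambda$. It also assumes regularity of the estimate that cannot be checked in advance. We determine the accuracy that is really required, assuming full-state measurement and a measurable coefficient with known bound. With a suitably normalized passive identifier, every Lipschitz approximation of the gain map with uniform error below $\bar\lambda/(\cosh\sqrt{\bar\lambda}-1)$ works for every adaptation gain. The closed loop is well posed, its state decays exponentially and uniformly over the plant class, and it has a linear gain from disturbances and measurement noise. Above this number there is a neural operator for which no update law gives Lyapunov stability. We find the corresponding threshold for each decay rate in $(0,\pi^2)$ and each $L^p$ error norm, $2\le p\le\infty$. For the original Lyapunov update law, without disturbances, we prove the original conclusions with no regularity hypothesis on the estimate and no approximation of derivatives, for errors and adaptation gains of size $e^{-O(\sqrt{\bar\lambda})}$.

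## 1. Introduction

Neural operator (NO) approximations of backstepping kernels were proposed in [1, 2]. They are most useful in adaptive control, where each new parameter estimate calls for a new kernel. Lamarque, Bhan, Shi and Krstic [3] treated a hyperbolic plant. Bhan, Shi and Krstic [4] then treated the reaction–diffusion equation with an unknown coefficient $|\lambda(x)|\le\bar\lambda$. Their theorem is conditional: it applies to classical solutions along which the estimate and its time derivative happen to stay in a compact set of Lipschitz functions. It also asks for accurate derivatives of the kernel. For the bound $\bar\lambda=50$ of their simulations, the permitted error and adaptation gain are below $\exp(-10^{45})$.

We improve this theorem in three ways, assuming full-state measurement and a measurable $\lambda$ with known bound.

1. With a different update law, a Lipschitz approximation of the boundary gain with uniform error below $\bar\lambda/(\cosh\sqrt{\bar\lambda}-1)$ suffices. This is about $0.085$ for $\bar\lambda=50$. The adaptation gain is arbitrary, and we obtain a uniform exponential estimate with a linear disturbance gain (Theorem 3).
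2. As a worst-case tolerance over this plant class, the number cannot be increased by any update law (Theorem 4).
3. For the unchanged controller of [4], the conclusions of [4] hold without the hypothesis on the trajectory, without approximating derivatives, and under a weaker smallness condition (Theorem 5).

*Adaptive backstepping for PDEs.* Lyapunov designs and passive identifiers for parabolic plants are due to Krstic and Smyshlyaev [5, 6, 7] and give asymptotic regulation. Karafyllis, Krstic and Chrysafi [8] obtained exponential convergence for constant coefficients by finite-time identification.

Our identifier is that of [6] with a different normalization. Normalizing signals with fading memory are classical [9]. The idea that a scale-invariant estimator gives uniform exponential bounds and a linear noise gain is due to Miller [10]. He proved this for finite-dimensional discrete-time plants and noted that solvability is an obstacle in continuous time. Deducing adaptive stability from the stability of the loops with frozen parameters is the certainty equivalence argument; see Morse [11].

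*Approximated kernels in PDE control.* Vazquez and Krstic [12] approximate only the gain and move the error to the boundary of the target system, as we do. For a *known* Lipschitz coefficient and the heat equation as target, their tolerance is $1/(\sqrt{20}\,(1+\bar\lambda e^{2\bar\lambda}))$. A passive identifier was first combined with an NO gain in [3].

The recent adaptive results retain restrictions of the kind found in [4]. Yuan, Wang and Diagne [13] prove asymptotic regulation of a parabolic PDE–ODE cascade, approximating kernel derivatives on a compact set. Krstic [14, Theorem 2] treats nonlinear hyperbolic plants and assumes that the estimate stays uniformly Lipschitz.

Our exact tolerance comes from a small-gain argument of the type used in [15]. It is exact because the extremal loop is a positive system, in analogy with the stability radii of [16].

*Paper organization.* Section 2 recalls the nominal design and the theorem of [4]. Section 3 studies kernels of measurable coefficients. Section 4 constructs NOs that are accurate on the whole projection set and derives the tolerance for a known coefficient. Section 5 proves the main result and its sharpness. Section 6 treats the Lyapunov update law, and Section 7 compares the tolerances.

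*Notation.* We write $\|\cdot\|_r$ for the $L^r(0,1)$ norm, $\|\cdot\|=\|\cdot\|_2$, and $\langle\cdot,\cdot\rangle$ for the inner product. Operator norms are taken in $L^2$. For kernels, $\|\cdot\|_\infty$ is the supremum over $\mathcal T=\{0\le y\le x\le1\}$. Throughout, $p\in[2,\infty]$ and $1/p+1/q=1$. The set
$$\Lambda=\{\mu\in L^\infty(0,1):\|\mu\|_\infty\le\bar\lambda\}$$
carries the $L^2$ metric, in which it is complete. PDEs are solved in the weak sense of Appendix A.

## 2. Nominal backstepping controller

Consider the plant and measurement
$$u_t=u_{xx}+\lambda(x)u+d(x,t),\quad u(0,t)=0,\quad u(1,t)=U(t)+d_1(t),\quad z=u+n, \tag{1}$$
with initial state $u_0\in L^2(0,1)$. The disturbances $d,d_1$ and the noise $n(x,t)$ are continuous. Their size is
$$\Delta(t)=\max_{s\le t}\big(\|d(s)\|+|d_1(s)|+\|n(s)\|\big).$$
The setting of [4] is $\Delta\equiv0$.

**Assumption 1.** $\lambda\in\Lambda$, where $\bar\lambda>0$ is known.

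For $\mu\in\Lambda$, the kernels $k=k[\mu]$ and $l=l[\mu]$ solve
$$\begin{gathered}k_{xx}-k_{yy}=\mu(y)k,\qquad l_{xx}-l_{yy}=-\mu(x)l,\\ k(x,0)=l(x,0)=0,\qquad k(x,x)=l(x,x)=-\tfrac12\int_0^x\mu,\end{gathered} \tag{2}$$
in the integral sense of Section 3. The backstepping transformation and the gain are
$$(T_\mu v)(x)=v(x)-\int_0^xk[\mu](x,y)v(y)\,dy,\qquad g[\mu]=k[\mu](1,\cdot).$$
For $\mu\in C^1$ the kernels are $C^2$ and $T_\mu^{-1}=I+L_\mu$, where $L_\mu$ is the Volterra operator with kernel $l[\mu]$ [17]. If $\Delta\equiv0$, the feedback $U=\langle g[\lambda],u\rangle$ makes $T_\lambda u$ solve the heat equation with zero boundary values.

When $\lambda$ is unknown, an estimate $\hat\lambda(t)\in\Lambda$ is generated by
$$\hat\lambda_t=\operatorname{Proj}(\varphi,\hat\lambda),\qquad \operatorname{Proj}(a,b)=\begin{cases}0,&|b|=\bar\lambda\text{ and }ab>0,\\ a,&\text{otherwise.}\end{cases} \tag{3}$$
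With $\tilde\lambda=\lambda-\hat\lambda$, the definition gives
$$|\hat\lambda_t|\le|\varphi|,\qquad \tfrac12\tfrac{d}{dt}\|\tilde\lambda\|^2\le-\langle\tilde\lambda,\varphi\rangle. \tag{4}$$

Let $\hat k=\hat{\mathcal K}(\hat\lambda)$ approximate $k[\hat\lambda]$, and let $\hat T$ be the transformation with kernel $\hat k$. The Lyapunov design of [4] is (3) with
$$\varphi=\gamma\,\frac{u\;\hat T^*\hat w}{1+\|\hat w\|^2},\qquad \hat w=\hat Tu,\qquad U=\langle\hat k(1,\cdot),u\rangle. \tag{5}$$
Stability is measured by $\Gamma=\|u\|^2+\|\tilde\lambda\|^2$. The result to be improved is the following.

**Theorem 1** ([4, Theorem 4]). *Let $\Delta\equiv0$, let $\lambda,\hat\lambda(0)\in\Lambda\cap C^1$, and let $u_0\in H^2$ be compatible with the boundary conditions. Suppose that, on a compact set of Lipschitz functions, the NO reproduces within $\epsilon$ the kernel, its time derivative, and the differential expressions in the kernel equations. Put $\bar k=\bar\lambda e^{2\bar\lambda}+\epsilon$ and $\bar l=\bar ke^{\bar k}$, and assume*
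$$12(1+\bar l)\epsilon+4(1+\bar l)^2(1+\bar k)^2\gamma<1. \tag{6}$$
*Consider a classical solution of (1), (3), (5) along which $\hat\lambda$ and $\hat\lambda_t$ stay in that compact set and $\hat k$ stays differentiable. It is bounded and, for some $R,\rho>0$,*
$$\lim_{t\to\infty}\|u(t)\|_\infty=0,\qquad \Gamma(t)\le R\big(e^{\rho\Gamma(0)}-1\big). \tag{7}$$

## 3. Properties of the gain kernel for measurable coefficients

Let $I_0,I_1$ be the modified Bessel functions, and set
$$B=1+\sqrt{\bar\lambda}\,I_1\big(\sqrt{\bar\lambda}\big)=1+2\sum_{j\ge0}\frac{(\bar\lambda/4)^{j+1}}{j!\,(j+1)!}.$$
Comparing power series term by term gives
$$1+\bar\lambda/4\le I_0\big(\sqrt{\bar\lambda}\big)\le B\le\min\Big\{e^{\bar\lambda/2},\,1+\sqrt{\bar\lambda}\,e^{\sqrt{\bar\lambda}}\Big\}. \tag{8}$$
In the variables $\xi=x+y$ and $\eta=x-y$, problem (2) becomes
$$G(\xi,\eta)=-\frac14\int_\eta^\xi\mu\Big(\frac s2\Big)ds\pm\frac14\int_\eta^\xi\!\!\int_0^\eta\mu\Big(\frac{\sigma\mp s}2\Big)G(\sigma,s)\,ds\,d\sigma, \tag{9}$$
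with the upper signs for $k$ and the lower signs for $l$. We take (9) as the definition of the kernels. On $\mathcal T$ we have $\eta\le1$, $\xi-\eta\le2$ and $\xi\eta\le1$.

**Lemma 1** (Extremal kernel). *For each $\mu\in\Lambda$, (9) has a unique continuous solution, and on $\mathcal T$*
$$|k[\mu]|,\ |l[\mu]|\ \le\ l[-\bar\lambda]\ \le\ B-1 .$$

*Proof.* We use successive approximations as in [17], together with
$$\int_\eta^\xi\!\!\int_0^\eta(\sigma-s)(\sigma s)^j\,ds\,d\sigma=\frac{(\xi-\eta)(\xi\eta)^{j+1}}{(j+1)(j+2)}.$$
By induction, the $j$th term of the series, $j\ge0$, has modulus at most
$$(\bar\lambda/4)^{j+1}\frac{(\xi-\eta)(\xi\eta)^j}{j!\,(j+1)!}.$$
For the lower signs and $\mu\equiv-\bar\lambda$, the term equals this expression. Summing gives existence and the bounds.

Since $\int_\eta^\xi\int_0^\eta(\sigma s)^j\,ds\,d\sigma\le(\xi\eta)^{j+1}/(j+1)^2$, the $j$th power of the integral operator in (9) has sup-norm at most $(\bar\lambda/4)^j/j!^2$. Its Neumann series therefore has norm at most $I_0(\sqrt{\bar\lambda})\le B$. This gives uniqueness. ∎

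**Lemma 2** (Dependence on the coefficient). *Let $|\mu|_*=\max_x|\int_0^x\mu|$, so that $|\mu|_*\le\|\mu\|_1$. For $\mu_1,\mu_2\in\Lambda$,*
$$\|k[\mu_1]-k[\mu_2]\|_\infty,\ \ \|l[\mu_1]-l[\mu_2]\|_\infty\ \le\ B^3|\mu_1-\mu_2|_* .$$

*Proof.* Let $F(x)=\int_0^x(\mu_1-\mu_2)$. The difference $G_1-G_2$ solves (9) with $\mu_2$ in the double integral and with the free term
$$-\frac12\Big[F\Big(\frac\xi2\Big)-F\Big(\frac\eta2\Big)\Big]\pm\frac12\int_0^\eta\!\!\int_\eta^\xi\partial_\sigma\Big[F\Big(\frac{\sigma\mp s}2\Big)\Big]G_1(\sigma,s)\,d\sigma\,ds .$$
By Lemma 1 and (9), $|G_1|\le B-1$ and $|\partial_\xi G_1|\le\bar\lambda B/4$. Integration by parts in $\sigma$ bounds the free term by
$$\big(1+(B-1)+\bar\lambda B/4\big)\|F\|_\infty\le B^2\|F\|_\infty .$$
The Neumann series contributes one more factor $B$. ∎

Smooth functions are dense in $\Lambda$. Hence $T_\mu^{-1}=I+L_\mu$ and $\|T_\mu\|,\|T_\mu^{-1}\|\le B$ for all $\mu\in\Lambda$. We write $\bar L=L_{-\bar\lambda}$. The next lemma is proved in Appendix C.

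**Lemma 3** (Target system). *Let $\mu:\mathbb R_+\to\Lambda$ satisfy $\|\mu(t)-\mu(s)\|_1\le c|t-s|$. Let $v$ solve $v_t=v_{xx}+\mu v+f$, $v(0,t)=0$, $v(1,t)=b(t)$. Then $w=T_{\mu(t)}v$ solves*
$$w_t=w_{xx}+T_\mu f+\dot Tv,\qquad w(0,t)=0,\qquad w(1,t)=b-\langle g[\mu],v\rangle,$$
*where $\dot T=\frac d{dt}T_{\mu(t)}$ exists almost everywhere and $\|\dot T\|\le B^3c$.*

Let $\operatorname{sh}_a(x)=\sinh(\sqrt a\,x)/\sqrt a$ denote, for any real $a$, the solution of $v''=av$, $v(0)=0$, $v'(0)=1$. For $\nu<\pi^2$ define
$$\psi_\nu=\frac{\operatorname{sh}_{-\nu}}{\operatorname{sh}_{-\nu}(1)},\qquad \Psi_\nu=\frac{\operatorname{sh}_{\bar\lambda-\nu}}{\operatorname{sh}_{-\nu}(1)},\qquad \epsilon_p^*(\nu)=\frac1{\|\Psi_\nu\|_q}. \tag{10}$$
In particular,
$$\epsilon^*_\infty(0)=\frac{\bar\lambda}{\cosh\sqrt{\bar\lambda}-1},\qquad \epsilon_2^*(0)=\frac{2\bar\lambda^{3/4}}{\big(\sinh(2\sqrt{\bar\lambda})-2\sqrt{\bar\lambda}\big)^{1/2}}. \tag{11}$$

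**Lemma 4** (Extremal profile). *We have $\Psi_\nu=(I+\bar L)\psi_\nu\ge0$. The function $\epsilon_p^*$ is continuous on $(-\infty,\pi^2)$ and strictly decreasing on $[0,\pi^2)$.*

*Proof.* Let $v=(I+\bar L)\psi_\nu$, which is nonnegative. Differentiate twice, integrate by parts, and use (2) with $\mu\equiv-\bar\lambda$. This gives
$$v''-\bar\lambda v=(I+\bar L)\psi_\nu''=-\nu v,\qquad v(0)=0,\qquad v'(0)=\psi_\nu'(0),$$
so $v=\Psi_\nu$. Continuity follows from (10). For $0<x<1$, the ratio $\sin(ax)/\sin a$ increases strictly with $a\in(0,\pi)$, because $s\cot s$ decreases on $(0,\pi)$. The kernel of $\bar L$ is nonnegative, so $\Psi_\nu(x)$ increases strictly with $\nu\in[0,\pi^2)$. ∎

## 4. Neural operator approximation on the whole projection set

The projection keeps $\hat\lambda$ in $\Lambda$, which is not compact in any $L^r$. An NO that reads finitely many point values cannot be accurate even on the smooth part of $\Lambda$. Indeed, smooth functions vanishing at the sensors come arbitrarily close in $L^1$ to the constant $\bar\lambda$, while $k[0]=0$ and $k[\bar\lambda](1,1)=-\bar\lambda/2$.

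Lemma 2 shows that local averages are the right input. Let $A(\mu)\in[-\bar\lambda,\bar\lambda]^J$ list the averages of $\mu$ over $J$ equal cells. We use DeepONets [18] of the form
$$\hat{\mathcal K}(\mu)(x,y)=\sum_{i=1}^{J'}\mathsf b_i\big(A(\mu)\big)\,\mathsf t_i(x,y), \tag{12}$$
where $\mathsf b_i,\mathsf t_i$ are networks with one hidden layer of logistic units. Every such operator is Lipschitz from $\Lambda$ to $C(\mathcal T)$.

**Theorem 2** (Approximation on $\Lambda$). *For every $\epsilon>0$ there is an operator (12) with*
$$\sup_{\mu\in\Lambda}\|\hat{\mathcal K}(\mu)-k[\mu]\|_\infty\le\epsilon. \tag{13}$$
*The same holds with $k[\mu]+h$ in place of $k[\mu]$, for any fixed $h\in C(\mathcal T)$.*

*Proof.* Take $J\ge2\bar\lambda B^3/\epsilon$, and let $\mu_a$ be the step function with cell values $a$. The primitive of $\mu-\mu_{A(\mu)}$ vanishes at the cell endpoints and has slope at most $2\bar\lambda$. Thus $|\mu-\mu_{A(\mu)}|_*\le\bar\lambda/J$, and the two kernels differ by at most $\epsilon/2$.

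By Lemma 2, the function $(a,x,y)\mapsto k[\mu_a](x,y)+h(x,y)$ is continuous on the compact set $[-\bar\lambda,\bar\lambda]^J\times\mathcal T$. By Stone–Weierstrass, it is within $\epsilon/4$ of a finite sum of products of a polynomial in $a$ and a polynomial in $(x,y)$. Logistic networks are uniformly dense in the continuous functions on a cube [19]. Replacing each factor by a network therefore costs at most another $\epsilon/4$. ∎

The main result needs only the gain. A *gain approximation of $L^p$ accuracy $\epsilon$* is a Lipschitz map $\hat g:\Lambda\to L^2(0,1)$ with
$$\sup_{\mu\in\Lambda}\|\hat g[\mu]-g[\mu]\|_p\le\epsilon .$$
Theorem 2 provides one, namely $\hat g[\mu]=\hat{\mathcal K}(\mu)(1,\cdot)$.

We say that $\hat g$ *stabilizes the known plants at rate $\nu$* if there is $M_0$ such that, for all $\mu\in\Lambda$, the solutions of
$$v_t=v_{xx}+\mu v,\qquad v(0,t)=0,\qquad v(1,t)=\langle\hat g[\mu],v\rangle \tag{14}$$
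satisfy $\|v(t)\|\le M_0e^{-\nu t}\|v(\cdot,0)\|$.

**Lemma 5** (Known coefficient). *If $\nu\in(0,\pi^2)$ and $\hat g$ has $L^p$ accuracy $\epsilon<\epsilon_p^*(\nu)$, then $\hat g$ stabilizes the known plants at rate $\nu$.*

*Proof.* By Lemma 3, $w=T_\mu v$ solves the heat equation with $w(0,t)=0$ and $w(1,t)=b(t)$, where $|b|\le\epsilon\|v\|_q$. Put $\Sigma(t)=\max_{s\le t}e^{\nu s}|b(s)|$ and $v_0=v(\cdot,0)$. Let $S$ be the Dirichlet heat semigroup. By (A.1) and (A.2),
$$|w(t)-S(t)T_\mu v_0|\le\Sigma(t)e^{-\nu t}\psi_\nu .$$
Lemmas 1 and 4 then give, pointwise in $x$,
$$|v(t)|\le|T_\mu^{-1}S(t)T_\mu v_0|+\Sigma(t)e^{-\nu t}\Psi_\nu. \tag{15}$$
The first term has $L^2$ norm at most $B^2e^{-\pi^2t}\|v_0\|$. Since $q\le2$, we obtain
$$\Sigma(t)\le\epsilon B^2\|v_0\|+\epsilon\|\Psi_\nu\|_q\,\Sigma(t).$$
As $\epsilon\|\Psi_\nu\|_q<1$, this bounds $\Sigma$ by a multiple of $\|v_0\|$ that is independent of $\mu$. Taking $L^2$ norms in (15) finishes the proof. ∎

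## 5. Stability under the NO approximated gain

Fix $\omega\in(0,\pi^2)$ and $\gamma,m_0>0$. The adaptive controller consists of (3) and
$$U=\langle\hat g[\hat\lambda],z\rangle,\qquad \varphi=\gamma\,\frac{z\,(z-\hat u)}{m^2}, \tag{16}$$
$$\hat u_t=\hat u_{xx}+\hat\lambda z,\qquad \hat u(0,t)=0,\qquad \hat u(1,t)=U(t),\qquad \hat u(\cdot,0)=z(\cdot,0), \tag{17}$$
$$m(t)=e^{-\omega t}N(t),\qquad N(t)=\max\Big\{m_0,\ \max_{s\le t}e^{\omega s}\|z(s)\|\Big\}. \tag{18}$$
The normalization $m$ is a peak detector with forgetting rate $\omega$. It never vanishes, and it scales linearly with $(z,m_0)$. The update law contains no kernel.

**Theorem 3** (Main result). *Let $p\in[2,\infty]$, $\omega\in(0,\pi^2)$ and $\gamma>0$. Let $\hat g$ be a gain approximation of $L^p$ accuracy*
$$\epsilon<\epsilon_p^*(\omega).$$
*There is $M\ge1$, depending only on $\bar\lambda,\omega,\gamma$ and $\hat g$, with the following property. For all $\lambda,\hat\lambda(0)\in\Lambda$, $u_0\in L^2$, $m_0>0$ and continuous $d,d_1,n$, the closed loop (1), (3), (16)–(18) has a unique global solution, and for $t>0$*
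$$\|u(t)\|+\min\{1,t^{1/4}\}\|u(t)\|_\infty+\|\hat u(t)\|+|U(t)|\le M\Big(e^{-\omega t}\big(\|u_0\|+m_0\big)+\Delta(t)\Big). \tag{19}$$
*If $\Delta\equiv0$, $u_0\ne0$ and the design takes $m_0=\|u_0\|$, then*
$$\|u(t)\|\le2Me^{-\omega t}\|u_0\|,\qquad \|\tilde\lambda(t)\|\le\|\tilde\lambda(0)\|,\qquad \Gamma(t)\le4M^2\,\Gamma(0). \tag{20}$$

If $\Delta\equiv0$ and $u_0=0$, the loop stays at rest for every $m_0$. By Lemma 4, every $\epsilon<\epsilon_p^*(0)$ is admissible for all sufficiently small $\omega$.

*Proof.* Existence and uniqueness are proved in Appendix B. By Lemmas 4 and 5, $\hat g$ stabilizes the known plants at some rate $\nu\in(\omega,\pi^2)$. From now on we use only this fact and the Lipschitz continuity of $\hat g$.

Constants $C$ depend only on $\bar\lambda,\omega,\gamma,\hat g$. Constants $C_\tau$ may also depend on a window length $\tau$, to be chosen in Step 3. Fix $t_1>0$ and write $\Delta=\Delta(t_1)$. We will show that
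$$N(t_1)\le C\max\{N(0),\,e^{\omega t_1}\Delta\}. \tag{21}$$
The idea is that $N$ can grow only on a bounded number of time windows.

*Step 1: the error system.* Since $N$ is continuous and nondecreasing,
$$\|z(t)\|\le m(t),\qquad m(s)\le e^{\omega(t-s)}m(t)\quad(s\le t). \tag{22}$$
The map $\hat g$ is bounded, so $|U|\le Cm$. Apply (A.1) to (17), using (22), $\omega<\pi^2$ and (A.2) with exponent $\omega$. This gives
$$\|\hat u\|+|U|\le Cm. \tag{23}$$
Let $u_d$ solve the heat equation with source $d$, boundary values $0$ and $d_1$, and initial value $-n(\cdot,0)$. Then $\|u_d\|\le C\Delta$ on $[0,t_1]$. Put $e=u-\hat u-u_d$ and $r=u_d+n$. The function $e$ has zero initial and boundary values, and
$$e_t=e_{xx}+\tilde\lambda z-\lambda n,\qquad z-\hat u=e+r,\qquad \|r\|\le C\Delta,\qquad \|e\|\le C(m+\Delta). \tag{24}$$

*Step 2: an integral bound.* If $N(t_1)\le e^{\omega t_1}\Delta$, then (21) holds. Otherwise let $t_0$ be the first time at which $N\ge e^{\omega t_1}\Delta$. Then
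$$N(t_0)=\max\{N(0),e^{\omega t_1}\Delta\},\qquad \frac{\Delta}{m(t)}\le e^{-\omega(t_1-t)}\quad\text{on }[t_0,t_1]. \tag{25}$$
On this interval define
$$\beta=\frac{\|e\|+\Delta}{m},\qquad V=\frac{\|e\|^2}{2m^2}+\frac{\|\tilde\lambda\|^2}{2\gamma}.$$
Both are at most $C$, by (24) and (25).

We have $m^{-2}=e^{2\omega t}N^{-2}$, and the variation of $N^{-2}$ can only decrease $V$. Use the energy identity for $e$, Poincaré's inequality and (4). The terms $\langle\tilde\lambda z,e\rangle$ cancel, leaving
$$V(t)-V(t_0)\le\int_{t_0}^t\frac{-(\pi^2-\omega)\|e\|^2-\langle e,\lambda n\rangle-\langle\tilde\lambda z,r\rangle}{m^2}\,ds. \tag{26}$$
The last two terms of the integrand are at most $C\Delta/m$, whose integral is at most $C/\omega$ by (25). Hence, for a constant $C_1$ of the same kind as $C$,
$$\int_{t_0}^{t_1}\beta^2\,dt\le C_1. \tag{27}$$

*Step 3: windows with small error.* We claim that there are $\tau>0$ and $\delta\in(0,1)$, depending only on $\bar\lambda,\omega,\gamma,\hat g$, such that for $t\in[t_0+\tau,t_1]$
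$$\int_{t-\tau}^t\beta^2\le\delta\quad\Longrightarrow\quad\|z(t)\|\le\tfrac12m(t). \tag{28}$$
Assume the left side. Put $s=t-\tau$ and $\mu=\hat\lambda(s)$. By (4), (16) and (24), $\|\hat\lambda_t\|_1\le C\beta$. Therefore, on $[s,t]$,
$$\|\hat\lambda-\mu\|^2\le2\bar\lambda\|\hat\lambda-\mu\|_1\le C_\tau\delta^{1/2}.$$
Let $v$ solve (14) on $[s,t]$ with $v(s)=\hat u(s)$. By (22) and (23),
$$\|v(t)\|\le M_0e^{-\nu\tau}\|\hat u(s)\|\le Ce^{-(\nu-\omega)\tau}m(t).$$
The difference $\hat u-v$ vanishes at time $s$. It solves (A.3) with coefficient $\mu$, gain $\hat g[\mu]$, and inputs
$$f=(\hat\lambda-\mu)z+\mu(z-\hat u),\qquad b=\langle\hat g[\hat\lambda]-\hat g[\mu],z\rangle+\langle\hat g[\mu],z-\hat u\rangle .$$
On $[s,t]$ we have $\|f\|_1+|b|\le C_\tau(\delta^{1/4}+\beta)\,m(t)$. Since $\beta\le C$, also $\int_s^t\beta^8\le C\delta$. Thus (A.4) gives
$$\|\hat u(t)-v(t)\|\le C_\tau\delta^{1/8}m(t).$$
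Next, (24) gives $\frac d{dt}\|e\|^2\le-2\pi^2\|e\|^2+C\beta m^2$, so
$$\|e(t)\|^2\le\big(Ce^{-2(\pi^2-\omega)\tau}+C_\tau\delta^{1/2}\big)m(t)^2 .$$
Finally, $\Delta\le e^{\omega\tau}m(t)\beta$ throughout $[s,t]$, which gives $\|r(t)\|\le C_\tau\delta^{1/2}m(t)$. Adding the four parts of $z=v+(\hat u-v)+e+r$, we get
$$\|z(t)\|\le\big(Ce^{-(\nu-\omega)\tau}+C_\tau\delta^{1/8}\big)m(t).$$
Choose $\tau$ so that the first term in the bracket is at most $1/4$. Then choose $\delta$ so that the second is too. This proves (28).

*Step 4: counting windows.* Divide $[t_0,t_1]$ into consecutive windows $W_1,W_2,\dots$ of length $\tau$, the last possibly shorter. Call $W_j$ *quiet* if $j\ge2$ and $\int_{W_{j-1}\cup W_j}\beta^2\le\delta$. By (27), at most $1+2C_1/\delta$ windows are not quiet.

On a quiet window $[a,a']$, (28) gives $N(a')\le\max\{N(a),N(a')/2\}$. Hence $N(a')=N(a)$.

On any window $[a,a']$, the plant has the form (A.3) with coefficient $\lambda$, gain $\hat g[\hat\lambda]$, $f=d$ and $b=d_1+\langle\hat g[\hat\lambda],n\rangle$. By (A.4) and (25),
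$$\|z\|\le C_\tau(\|u(a)\|+\Delta)\le C_\tau m(a)$$
on the window. Hence $N(a')\le C_\tau N(a)$, with $C_\tau\ge1$. It follows that $N(t_1)\le C_\tau^{1+2C_1/\delta}N(t_0)$, which is (21).

*Step 5: the estimates.* We have $N(0)\le m_0+\|u_0\|+\Delta$ and $\|u\|\le m+\Delta$. With (21) and (23), this bounds $\|u\|$, $\|\hat u\|$ and $|U|$ at time $t_1$ as in (19). The sup-norm bound follows from (A.5), applied to the plant on $[\max\{t_1-1,0\},t_1]$.

If $\Delta\equiv0$, then $t_0=0$, and (26) gives $V(t)\le V(0)=\|\tilde\lambda(0)\|^2/(2\gamma)$. Together with (19), this proves (20). ∎

The proof also characterizes the networks that work, whatever their accuracy.

**Corollary 1.** *Let $\hat g:\Lambda\to L^2$ be Lipschitz and let $\gamma>0$. The conclusions of Theorem 3 hold for some $\omega\in(0,\pi^2)$ if and only if $\hat g$ stabilizes the known plants at some positive rate.*

*Proof.* Steps 1–5 prove sufficiency. For necessity, take $\Delta\equiv0$ and $\hat\lambda(0)=\lambda=\mu$, and let $v$ solve (14). Then $(u,\hat u,\hat\lambda)=(v,v,\mu)$ solves the closed loop, so (20) applies to $v$. ∎

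We now show that no other update law has a larger tolerance. Call an update law *Lyapunov stable* if, for $\Delta\equiv0$ and each $\lambda\in\Lambda$, it gives $\sup_t\Gamma(t)\to0$ as $\Gamma(0)\to0$. Both (7) and (20) imply this property.

**Theorem 4** (Sharpness). *Let $p\in[2,\infty]$, $\omega\in[0,\pi^2)$ and $\epsilon>\epsilon_p^*(\omega)$. There are $\nu<\omega$, $r_0>0$ and a gain approximation $\hat g$ of $L^p$ accuracy $\epsilon$, given by an NO (12), with the following property.*

*Let $\lambda\equiv-\bar\lambda$, $\Delta\equiv0$ and $u_0=\alpha\Psi_\nu$ with $\alpha>0$. For every measurable $\hat\lambda:\mathbb R_+\to\Lambda$ with $\sup_t\|\tilde\lambda(t)\|\le r_0$, the feedback $U=\langle\hat g[\hat\lambda],u\rangle$ gives*
$$u(t)\ge e^{-\nu t}u_0\ge0\qquad(t\ge0).$$
*Consequently, with this feedback no Lyapunov stable update law achieves the decay rate $\omega$. In the case $\omega=0$, no update law is Lyapunov stable.*

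*Proof.* By continuity, choose $\nu<\omega$ with $\theta:=(\epsilon-\epsilon_p^*(\nu))/3>0$. Set
$$h=\epsilon_p^*(\nu)\big(\Psi_\nu/\|\Psi_\nu\|_q\big)^{q-1},$$
a constant when $p=\infty$. This function is continuous and nonnegative, with $\|h\|_p=\epsilon_p^*(\nu)$ and $\langle h,\Psi_\nu\rangle=1$.

Theorem 2 gives an NO with $\|\hat g[\mu]-g[\mu]-h-2\theta\|_\infty\le\theta$ on $\Lambda$. Its $L^p$ error is at most $\epsilon_p^*(\nu)+3\theta=\epsilon$. Take $r_0=\theta/B^3$. By Lemma 2,
$$a(t):=\hat g[\hat\lambda(t)]-g[\lambda]\ge h .$$
By Lemma 3, $w=T_\lambda u$ solves the heat equation with $w(1,t)=\langle a,(I+\bar L)w\rangle$. So $v=w-\alpha e^{-\nu t}\psi_\nu$ solves the heat equation with zero initial value, $v(0,t)=0$, and
$$v(1,t)=\langle(I+\bar L)^*a,v\rangle+\alpha e^{-\nu t}\big(\langle a,\Psi_\nu\rangle-1\big).$$
Both the gain $(I+\bar L)^*a$ and the last term are nonnegative. Lemma A gives $v\ge0$. Hence $u=(I+\bar L)w\ge\alpha e^{-\nu t}\Psi_\nu$.

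For the last two assertions, take $\hat\lambda(0)=\lambda$ and $\alpha$ small. A Lyapunov stable law keeps $\|\tilde\lambda\|\le r_0$, so the lower bound applies. If $\omega=0$, then $\nu<0$ and $u$ is unbounded, a contradiction. ∎

## 6. Stability under the Lyapunov update law

The law (5) cannot give an estimate like (20) when $\bar\lambda>\pi^2$, even with exact kernels. The argument is that of [10, Remark 2]. Take $\lambda\equiv\bar\lambda$, $\hat\lambda(0)=0$ and $u_0=\alpha\sin\pi x$. A bound $\|u\|\le M\alpha$ for all $\alpha>0$ would give $\|\hat\lambda(t)\|_1\le C\alpha^2t$. By Lemma 2 and (A.4), $u/\alpha$ would then tend to the unbounded open-loop solution as $\alpha\to0$.

The conclusions (7), however, hold for this law under much weaker hypotheses than those of Theorem 1.

**Theorem 5.** *Let $\Delta\equiv0$, and let $\hat{\mathcal K}:\Lambda\to C(\mathcal T)$ be Lipschitz and satisfy (13). Suppose that $\epsilon,\gamma>0$ and*
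$$12B\epsilon\le1,\qquad 24\bar\lambda B^3\epsilon+3B^6\gamma<1. \tag{29}$$
*Then for all $\lambda,\hat\lambda(0)\in\Lambda$ and $u_0\in L^2$, the closed loop (1), (3), (5) has a unique global solution. It satisfies (7), with $R,\rho$ depending only on $\bar\lambda,\epsilon,\gamma$. If $u_0\in L^\infty$, then $u$ is bounded on $[0,1]\times\mathbb R_+$.*

*Proof.* Existence and uniqueness are proved in Appendix B. Write $T=T_{\hat\lambda(t)}$ for the exact transformation, $w=Tu$, and $\theta=B\epsilon\le1/12$. Then
$$\|\hat T-T\|\le\epsilon,\qquad \|\hat w-w\|\le\theta\|w\|,\qquad \|u\|\le\tfrac{12}{11}B\|\hat w\|,\qquad \|\hat T\|\le\tfrac{13}{12}B .$$
Hence $\|\varphi\|_1\le\frac65\gamma B^2$. By (4) and Lemma 3, $w$ solves the heat equation with source $f=T(\tilde\lambda u)+\dot Tu$ and boundary values $0$ and $b$, where
$$\|\dot Tu\|\le\tfrac65\gamma B^6\|w\|,\qquad |b|\le\theta\|w\|. \tag{30}$$

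*Step 1: a weighted energy.* The derivative of $\|w\|^2$ contains the term $b\,w_x(1,t)$, which the dissipation does not control. We remove it with a weight that vanishes at $x=1$. Define
$$\chi(x)=\min\Big\{1,\frac{1-x}{\theta^2}\Big\},\qquad E=\int_0^1\chi w^2,\qquad Q=\max\Big\{\|w\|^2,\ \theta^{-2}\!\int_{1-\theta^2}^1w^2\Big\}.$$
Suppose first that $w$ is smooth, and let $D=\int_0^1\chi w_x^2$. By Cauchy–Schwarz, $w(x)^2\le D\int_0^x\chi^{-1}$. Integrating in $x$,
$$\|w\|^2\le D\int_0^1\frac{1-s}{\chi(s)}\,ds\le D,\qquad \int_{1-\theta^2}^1w^2\le D\int_0^1\frac{\min\{\theta^2,1-s\}}{\chi(s)}\,ds=\theta^2D .$$
So $Q\le D$. Integration by parts gives
$$\int_0^1\chi ww_{xx}=-D+\frac{b^2-w(1-\theta^2,t)^2}{2\theta^2}.$$
Therefore
$$\frac12\ln\frac{1+E(t)}{1+E(0)}\le\int_0^t\frac{-Q+b^2/(2\theta^2)+\langle\chi w,f\rangle}{1+E}\,ds. \tag{31}$$
For a weak solution, approximate $(w(\cdot,0),f,b)$ in $L^2\times L^8(0,t;L^2)\times L^8(0,t)$ by smooth, compactly supported data. By (A.4), the corresponding smooth solutions converge to $w$ in $C([0,t];L^2)$. No derivative occurs in (31), so it passes to the limit.

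*Step 2: the Lyapunov function.* Let
$$V=\tfrac12\ln(1+E)+\frac{\|\tilde\lambda\|^2}{2\gamma},\qquad a=\langle\chi w,T(\tilde\lambda u)\rangle,\qquad \hat a=\langle\hat w,\hat T(\tilde\lambda u)\rangle .$$
Then $\langle\tilde\lambda,\varphi\rangle=\gamma\hat a/(1+\|\hat w\|^2)$. From (4), (30) and (31),
$$V(t)-V(0)\le\int_0^t\frac1{1+E}\Big[-\Big(\frac12-\frac65\gamma B^6\Big)Q+(a-\hat a)+\hat a\,\frac{\|\hat w\|^2-E}{1+\|\hat w\|^2}\Big]ds .$$
Write
$$a-\hat a=\langle\chi w-\hat w,T(\tilde\lambda u)\rangle+\langle\hat w,(T-\hat T)(\tilde\lambda u)\rangle .$$
Since $\|\chi w-\hat w\|\le2\theta\sqrt Q$ and $\|\tilde\lambda u\|\le2\bar\lambda B\sqrt Q$,
$$|a-\hat a|\le\big(4B^2+\tfrac{13}6\big)\bar\lambda\theta Q\le\tfrac{37}6\bar\lambda B^2\theta Q .$$
Moreover,
$$\frac{|\hat a|}{1+\|\hat w\|^2}\le\tfrac{12}5\bar\lambda B^2,\qquad \big|\|\hat w\|^2-E\big|\le\big(\theta(2+\theta)+\theta^2\big)Q\le\tfrac{13}6\theta Q .$$
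As $\frac{37}6+\frac{26}5<12$, we conclude that
$$V(t)+c\int_0^t\frac{\|w\|^2}{1+E}\,ds\le V(0),\qquad c=\tfrac12\big(1-24\bar\lambda B^3\epsilon-3B^6\gamma\big)>0 .$$

*Step 3: return to the plant.* Since $1+E\le e^{2V(0)}$,
$$\int_0^\infty\|u\|^2dt\le\frac{B^2}{c}V(0)e^{2V(0)},\qquad \|\tilde\lambda(t)\|^2\le2\gamma V(0).$$
Also $2V(0)\le\rho_0\Gamma(0)$, where $\rho_0=\max\{B^2,1/\gamma\}$.

The feedback gain has norm at most $B$, so Lemma A applies to the plant. It gives $\|u(t)\|\le C\|u_0\|$ for $t\le2$. For $t\ge2$ it gives $\|u(t)\|_\infty\le C\|u(s)\|$ for every $s\in[t-2,t-1]$. Hence
$$\|u(t)\|_\infty^2\le C\int_{t-2}^{t-1}\|u\|^2ds\longrightarrow0 .$$
Combining these bounds and using $xe^x\le e^{2x}-1$ for $x\ge0$,
$$\Gamma(t)\le C\,\Gamma(0)e^{\rho_0\Gamma(0)}\le R\big(e^{2\rho_0\Gamma(0)}-1\big).$$
If $u_0\in L^\infty$, then (A.5) also bounds $\|u(t)\|_\infty$ for $t\le2$. ∎

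Theorem 5 contains Theorem 1 for every $\bar\lambda>0$. Its estimates use only the bound $\|\hat k-k[\hat\lambda]\|_\infty\le\epsilon$ along the solution, which holds under the hypotheses of Theorem 1. Furthermore, with $\kappa=\bar\lambda e^{2\bar\lambda}$, (8) gives
$$B^2\le e^{\bar\lambda}\le1+\kappa\le1+\bar k\le1+\bar l,\qquad 2\bar\lambda B^3\le2\kappa\le1+\kappa e^\kappa\le1+\bar l .$$
So (6) implies (29).

## 7. Comparison of the tolerances

The table evaluates the suprema of the admissible errors, rounded. We report no simulations. The tolerance of [4] must also cover the derivative errors.

| Result | Coefficient | Adaptation gain | $\bar\lambda=10$ | $\bar\lambda=50$ |
|---|---|---|---|---|
| [4, Theorem 4] | unknown, $C^1$ | restricted by (6) | $<\exp(-10^{9})$ | $<\exp(-10^{45})$ |
| [12, Theorem 6] | known, Lipschitz | no adaptation | $4.6\cdot10^{-11}$ | $1.7\cdot10^{-46}$ |
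| Theorem 5 | unknown, $L^\infty$ | restricted by (29) | $1.1\cdot10^{-6}$ | $5.1\cdot10^{-13}$ |
| Theorem 3, $p=\infty$ | unknown, $L^\infty$ | arbitrary | $0.92$ | $0.085$ |
| Theorem 3, $p=2$ | unknown, $L^\infty$ | arbitrary | $0.68$ | $0.045$ |

## 8. Conclusion

For the class $|\lambda|\le\bar\lambda$ and $2\le p\le\infty$, the number $\epsilon_p^*(\omega)$ is the worst-case tolerance on the backstepping gain for stable adaptive regulation at rate $\omega\in(0,\pi^2)$. By Lemma 5, and by Theorem 4 with $\hat\lambda\equiv\lambda$, it is also the tolerance for a known coefficient. Adaptation therefore demands no extra accuracy from the network.

The results have limits. The controller of Theorem 3 runs one additional heat equation, and the constant $M$ given by the proof is very large. Theorem 2 asserts that an accurate network exists, not that training finds it. The extremal plant is the open-loop stable $\lambda\equiv-\bar\lambda$, so narrower classes may tolerate larger errors. We do not treat the borderline case $\epsilon=\epsilon_p^*(\omega)$, and we do not claim that (29) is sharp.

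## Appendix A. Estimates for the heat equation

Let $v_0\in L^2$, $f\in L^\infty_{\rm loc}(\mathbb R_+;L^2)$ and $b\in L^\infty_{\rm loc}(\mathbb R_+)$. A solution of $v_t=v_{xx}+f$, $v(0,t)=0$, $v(1,t)=b(t)$ is a function $v\in C(\mathbb R_+;L^2)$ with initial value $v_0$ such that, in distributions,
$$\tfrac d{dt}\langle v,\zeta\rangle=\langle v,\zeta''\rangle-b\,\zeta'(1)+\langle f,\zeta\rangle\qquad\text{for all }\zeta\in H^2\cap H_0^1 .$$
Expansion in sines shows that the unique solution is
$$v(t)=S(t)v_0+\int_0^tS(t-s)f(s)\,ds+\int_0^tP(\cdot,t-s)\,b(s)\,ds, \tag{A.1}$$
where $S$ is the Dirichlet heat semigroup and
$$P(x,t)=2\pi\sum_{j\ge1}(-1)^{j+1}j\,e^{-j^2\pi^2t}\sin j\pi x .$$
The series give $\|S(t)\|=e^{-\pi^2t}$ and $\|P(\cdot,t)\|\le Ct^{-3/4}$. They also show that $S(t)$ maps $L^1$ to $L^2$, and $L^2$ to $L^\infty$, with norm at most $Ct^{-1/4}$.

By the maximum principle, $P\ge0$ and $S(t)$ is a positive contraction on $L^\infty$. Applying (A.1) to the nonnegative solution $e^{-\nu t}\psi_\nu$ gives
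$$\int_0^tP(x,t-s)e^{-\nu s}\,ds\le e^{-\nu t}\psi_\nu(x)\qquad(\nu<\pi^2). \tag{A.2}$$

**Lemma A.** *Let $\mu\in\Lambda$, and let $h:\mathbb R_+\to L^2$ be measurable with $\|h(t)\|\le\kappa$. For $v_0,f,b$ as above, the problem*
$$v_t=v_{xx}+\mu v+f,\qquad v(0,t)=0,\qquad v(1,t)=\langle h(t),v\rangle+b(t) \tag{A.3}$$
*has a unique solution. For $t\le\tau$ and a constant $C=C(\bar\lambda,\kappa,\tau)$,*
$$\|v(t)\|\le C\Big(\|v_0\|+\Big(\int_0^t(\|f\|_1+|b|)^8ds\Big)^{1/8}\Big), \tag{A.4}$$
$$\|v(t)-S(t)v_0\|_\infty\le C\Big(\|v_0\|+\operatorname*{ess\,sup}_{[0,t]}\,(\|f\|+|b|)\Big). \tag{A.5}$$
*If $\mu,h,f,b,v_0$ are all nonnegative, so is $v$.*

*Proof.* By (A.1), problem (A.3) is an affine Volterra equation in $C([0,\tau];L^2)$ whose kernel has norm at most $C(t-s)^{-3/4}$. It is a contraction in the norm $\sup_te^{-ct}\|v(t)\|$ for large $c$. Since $t^{-3/4}\in L^{8/7}(0,\tau)$, Hölder's inequality bounds its free term by the right side of (A.4). This proves existence, uniqueness and (A.4).

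Inserting (A.4) into (A.1) gives (A.5), by the $L^2$ to $L^\infty$ bound for $S$ and by (A.2) with $\nu=0$. For nonnegative data, all Picard iterates starting from zero are nonnegative. ∎

## Appendix B. Well-posedness of the closed loops

A closed-loop solution has $\hat\lambda\in C(\mathbb R_+;\Lambda)$ and satisfies the PDEs as in Appendix A. For almost every $x$, the function $\hat\lambda(x,\cdot)$ is absolutely continuous and satisfies (3) almost everywhere.

For fixed $x$, (3) is the differential inclusion associated with the normal cone of $[-\bar\lambda,\bar\lambda]$. For an integrable input it has a unique absolutely continuous solution in that interval. Two solutions with the same initial value differ by at most $\int_0^t|\varphi_1-\varphi_2|\,ds$ [20, Chapter III].

Fix the data and a horizon $t_1$; constants may now depend on both. Given $\mu\in X=C([0,t_1];\Lambda)$, use $\mu$ in place of $\hat\lambda$ in (1) and (16)–(18). Lemma A determines $u$, and then $\hat u$, $m$ and $\varphi$ follow. Uniformly in $\mu$,
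$$\|z\|+\|\hat u\|+t^{1/4}\big(\|z\|_\infty+\|\hat u\|_\infty\big)\le C,\qquad m\ge m_0e^{-\omega t_1}.$$
For two paths, put $D(t)=\max_{s\le t}\|\mu_1(s)-\mu_2(s)\|$. The difference $u_1-u_2$ solves (A.3) with gain $\hat g[\mu_1]$, $f=0$ and $b=\langle\hat g[\mu_1]-\hat g[\mu_2],z_2\rangle$. Hence
$$\|u_1-u_2\|+|U_1-U_2|+|m_1-m_2|\le CD .$$
It follows that $\|\mu_1z_1-\mu_2z_2\|_1\le CD$, and (A.4) gives $\|\hat u_1-\hat u_2\|\le CD$. Estimating one factor of each product in $L^\infty$, we find
$$\|\varphi(t)\|\le Ct^{-1/4},\qquad \|\varphi_1(t)-\varphi_2(t)\|\le Ct^{-1/4}D(t). \tag{B.1}$$
The same bounds hold for (5). There the denominator is at least one, and $\hat T,\hat T^*$ are bounded on $L^2$ and $L^\infty$ and Lipschitz in $\mu$.

Let $\mathcal F(\mu)$ be the solution of (3) with input $\varphi$ and initial value $\hat\lambda(0)$. By (B.1), $\mathcal F$ maps $X$ to $X$, and
$$\|\mathcal F(\mu_1)(t)-\mathcal F(\mu_2)(t)\|\le C\int_0^ts^{-1/4}D(s)\,ds .$$
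So $\mathcal F$ is a contraction for the metric $\sup_te^{-ct^{3/4}}\|\mu_1(t)-\mu_2(t)\|$ when $c$ is large. Its fixed points are exactly the closed-loop solutions on $[0,t_1]$. Since $t_1$ is arbitrary, each closed loop has a unique global solution. ∎

## Appendix C. The target system for measurable coefficients

We prove Lemma 3. For $\zeta\in H^2\cap H_0^1$, let
$$\zeta_\mu(y)=(T_\mu^*\zeta)(y)=\zeta(y)-\int_y^1k[\mu](x,y)\zeta(x)\,dx .$$
Suppose first that $\mu$ is smooth. Differentiating twice, and integrating $\int_y^1k\,\zeta''dx$ by parts, gives
$$\zeta_\mu''-T_\mu^*\zeta''=2\Big(\frac d{dy}k(y,y)\Big)\zeta+k(1,y)\zeta'(1)+\int_y^1(k_{xx}-k_{yy})\zeta\,dx .$$
With (2), we obtain
$$\zeta_\mu\in H^2\cap H_0^1,\qquad \zeta_\mu'(1)=\zeta'(1),\qquad \zeta_\mu''+\mu\zeta_\mu=T_\mu^*\zeta''+\zeta'(1)\,g[\mu]. \tag{C.1}$$
For general $\mu\in\Lambda$, take smooth $\mu_j\to\mu$ in $\Lambda$. By Lemma 2, $\zeta_{\mu_j}\to\zeta_\mu$ uniformly. By (C.1), the second derivatives converge in $L^2$. So (C.1) holds on all of $\Lambda$, and $\mu\mapsto\zeta_\mu$ is continuous into $H^2$.

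Now let $\mu=\mu(t)$ be as in Lemma 3. By Lemma 2, $t\mapsto k[\mu(t)]$ is $B^3c$-Lipschitz into $L^2(\mathcal T)$. Hence $\dot T$ exists almost everywhere and $\|\dot T\|\le B^3c$.

The function $\zeta_{\mu(t)}$ is continuous into $H^2\cap H^1_0$ and Lipschitz into $L^2$. The function $v$ is continuous into $L^2$ and locally Lipschitz into the dual of $H^2\cap H_0^1$. The product rule therefore applies to $\langle w,\zeta\rangle=\langle v,\zeta_\mu\rangle$, and (C.1) gives
$$\begin{aligned}\tfrac d{dt}\langle w,\zeta\rangle&=\langle v,\zeta_\mu''+\mu\zeta_\mu\rangle-b\,\zeta'(1)+\langle f,\zeta_\mu\rangle+\langle\dot Tv,\zeta\rangle\\&=\langle w,\zeta''\rangle-\big(b-\langle g[\mu],v\rangle\big)\zeta'(1)+\langle T_\mu f+\dot Tv,\zeta\rangle .\end{aligned}$$
This is the weak form of the target system. ∎
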